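# The Limits of Rounded Capacity Constraints for the Vehicle Routing Problem with Transhipment Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the worst-case quality of the lower bounds of Baldacci, Ngueveu and Wolfler Calvo for the Vehicle Routing Problem with Transhipment Facilities (VRPTF). We assume unit demands, vehicle capacity $Q\ge2$, metric routing costs and arbitrary nonnegative assignment costs. The bounds use linearizations of a nonlinear rounded capacity constraint. We construct instances on which the ratio between optimum and bound tends to $Q/2$, even with elementary routes and all possible linearizations. Conversely, inequalities already in use guarantee a ratio of at most $(Q+1)/2$ when separated exactly. For fixed $Q$, the ratio $Q/2$ survives the further addition of any cost-independent extended formulation of subexponential size. It also survives any polynomial-size enumeration tree that branches on single variables. Yet, for fixed $Q$, a bound with ratio $4+\ln Q$ can be computed in polynomial time.

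**Keywords:** *transhipment facilities, rounded capacity constraints, worst-case analysis, extended formulations*

## 1 Introduction

A distributor can serve a customer with its own vehicle, or leave the goods at a transhipment facility and pay for the final delivery. In the VRPTF these choices are made together with the design of the routes. Each facility may be visited only once, so it can handle at most one vehicle load.

Baldacci et al. (2017), hereafter BNW, introduced the problem and solved it by branch-and-cut-and-price. Because the load delivered to a set of nodes is variable, the rounded capacity constraint is nonlinear. BNW give four linearizations of it and combine them with two route relaxations. It is natural to ask how much better linearizations, better route relaxations or other formulations could gain. We answer this question in the worst case, for unit demands and metric routing costs.

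### 1.1 Literature review

The first linearizations are due to Baldacci et al. (2007), for the Capacitated $m$-Ring-Star Problem. They are related to the residual capacity inequalities of Magnanti et al. (1993), and to the rectangle inequalities that Li (2017) uses for metric capacitated $k$-median. Goemans (1995) compared valid inequalities for the traveling salesman problem by their worst-case effect. For metric vehicle routing without facilities, tour partitioning (Haimovich and Rinnooy Kan 1985, Altinkemer and Gavish 1987) shows that the standard relaxation has a constant ratio; see Blauth et al. (2023).

The VRPTF contains facility location with uniform hard capacities. The classical bad instance for that problem has $Q+1$ customers, one free facility and one costly facility. It gives ratio $Q$, but a single rounded capacity constraint repairs it. Kolliopoulos and Moysoglou (2013, 2014) proved lower bounds for flow-cover inequalities, for the Sherali–Adams hierarchy and for a restricted class of extended formulations. An et al. (2017) obtained an exponential-size relaxation with constant ratio when assignment costs are metric.

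Lower bounds for general extended formulations rest on the factorization theorem of Yannakakis (1991). The results closest to ours are those of Rothvoss (2017) and Braun and Pokutta (2015) on matching, recently extended to semidefinite formulations (OpenAI 2026). They show that small formulations miss odd-set inequalities. In our setting, all the analogous rounding inequalities are supplied free of charge. We know of no earlier lower bound for this combination.

### 1.2 Contributions of this paper

Let $LB^*$ be the bound given by elementary routes, the inequalities used by BNW and every linearization of the rounded capacity constraint. Under the assumptions of the abstract we prove the following.

- The worst-case ratio of $LB^*$ lies between $Q/2$ and $(Q+1)/2$. The upper estimate needs only one of the four known linearizations (Sections 3 and 4).
- For fixed $Q$, lowering the ratio to $Q/2-\varepsilon$ by adding a cost-independent extended formulation takes $2^{\Omega(n)}$ inequalities, where $n$ is the number of customers (Section 5).
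- For fixed $Q$, lowering it by branching on variables takes $2^{\Omega(n^{1/3})}$ nodes (Section 6).

Section 7 uses standard tools to obtain ratio $4+\ln Q$ for fixed $Q$. The obstacle therefore lies in the method and is not a consequence of NP-hardness. Section 8 concludes, and the e-companion contains the proofs.

## 2 Problem description and formulations

The nodes are a depot $0$, a set $V_C$ of $n$ customers and a set $V_F$ of facilities. We put $V'=V_C\cup V_F$. Customer $i$ is either visited or assigned, at cost $d_{ij}\ge0$, to a visited facility $j\in F_i\subseteq V_F$. A route is a cycle through the depot that serves at most $Q$ customers in these two ways. No node of $V'$ is visited twice. The minimum total routing and assignment cost is denoted by $OPT$.

Throughout, demands are unit, $Q\ge2$ is an integer, and the symmetric routing costs $r\ge0$ satisfy the triangle inequality.

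The two-index formulation TI has edge variables $x_e$, visit variables $y_v$ and assignment variables $z_{ij}$. They are binary, except that depot edges may take value 2. Write $z(T,B)=\sum_{i\in T,j\in B}z_{ij}$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. The *load* of a facility is $L_j=z(V_C,j)$, and that of a customer is $L_i=y_i$. The formulation minimizes $r\cdot x+d\cdot z$ subject to

$$x(\delta(v))=2y_v,\qquad v\in V',\tag{1}$$

$$y_i+z(i,V_F)=1,\qquad i\in V_C,\tag{2}$$

$$x(\delta(S))\ge 2L(S)/Q,\qquad S\subseteq V'.\tag{3}$$

BNW add *simple inequalities* of the forms $x_{uv}\le y_v$ for $u,v\in V'$, $x_{ij}+z_{ij}\le y_j$, and $y_j\le L_j$. Their *multistar inequalities* strengthen (3) by a term involving only edges not incident to the depot.

The set-partitioning relaxation LSP has a variable $\xi_\ell\ge0$ for every elementary route. It serves each customer once and visits each facility at most once. A solution $\xi$ induces a vector $(x,y,z)$ by summing the incidence vectors of the routes with weights $\xi_\ell$.

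## 3 Linearizing the rounded capacity constraints

The rounded capacity constraint, called RCII by BNW, is

$$x(\delta(S))\ge2\lceil L(S)/Q\rceil.$$

Fix $S$ and consider all vectors $(t,(y_i)_{i\in V_C},z)$ in which $y,z$ are binary and satisfy (2), and $t\ge2\lceil L(S)/Q\rceil$. A *linearization of RCII* is any linear inequality valid for these vectors, with $x(\delta(S))$ substituted for $t$.

This definition covers (3) and the families CI, RCI and RCII-a to RCII-d of BNW. With $T=S\cap V_C$, two of these families read

$$\tfrac12x(\delta(S))\ge1-z(i,V_F\setminus S),\qquad i\in T,\tag{CI}$$

$$\tfrac12x(\delta(S))\ge\left\lceil\frac{|T|}{Q}\right\rceil-\frac{z(T,V_F\setminus S)}{|T|\bmod Q},\qquad |T|>Q,\ \ Q\nmid|T|.\tag{RCII-b}$$

Let $\mathcal P$ be the set of vectors induced by LSP that satisfy the LP-relaxation of TI, the simple and multistar inequalities, and all linearizations of RCII. Let $LB^*$ be the minimum cost over $\mathcal P$. The $q$-∗routes and $ng$-∗routes of BNW relax the elementary routes, so none of their root bounds exceeds $LB^*$.

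**Theorem 1.** *If $(x,y,z)$ satisfies the LP-relaxation of TI and all inequalities CI and RCII-b, then*

$$OPT\le\frac{Q+1}{2}\,r\cdot x+d\cdot z.$$

*In particular, $OPT\le\frac{Q+1}{2}LB^*$.*

*Proof.* See Section 9.1. □

BNW separate RCII-b heuristically, whereas this guarantee requires exact separation.

## 4 Worst-case instances

### 4.1 Full points

In Sections 4–6, $F_i=V_F$ for all $i$, and $Q$ divides $n$. A *full point* is given by a matrix $z\ge0$ with $z(i,V_F)=1$ and $L_j\le Q$. We set $y_j=L_j/Q$ and $x_{0j}=2y_j$ for $j\in V_F$, and all other variables to zero. An integral full point is a *full solution*. Each of its routes visits one facility and serves exactly $Q$ customers.

The next lemma is a form of the fact that residual capacity inequalities describe a single capacity constraint (Magnanti et al. 1993).

**Lemma 1.** *Consider a full point and a partition of $V_C$ such that customers in the same part have identical rows in $z$. Suppose that every union $T$ of parts with $k=|T|\bmod Q\ne0$ satisfies*

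$$\sum_{j\in V_F}\min\left\{\frac{z(T,j)}{k},\ \frac{z(V_C\setminus T,j)}{Q-k}\right\}\ge1.\tag{4}$$

*Then the point belongs to $\mathcal P$. It is induced by a solution of LSP that uses only routes visiting one facility and serving $Q$ customers there.*

*Proof.* See Section 9.2. □

### 4.2 The construction

Let $N\ge4Q$ be a multiple of $2Q$, and put

$$H=\frac N2+Q,\qquad \varphi=\frac{H}{\binom N2},\qquad \lambda=\frac{2Q}{N}.$$

Then

$$(N-1)\varphi=1+\lambda,\qquad Q\varphi\le\lambda,\qquad Q\mid N-H.\tag{5}$$

A *labeling* $\chi$ gives each node of $V'$ one of the following classes.

- The *regular* classes are the sources $s\in\{1,\dots,N\}$, the pairs $u=\{s,s'\}$ of distinct sources, and a hub $h$. They contain customers and facilities.
- Each pair $u$ has a *costly* class $u^*$, containing only facilities.
- A *background* class $\circ$ contains customers and facilities.

Let $n_\sigma$ and $f_\sigma$ count the customers and facilities of class $\sigma$. The *surplus* of a regular class $v$ is $n_v-Qf_v$. A labeling is *admissible* if its surpluses are

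$$b_s=1,\qquad b_u=0,\qquad b_h=-H,$$

and if $n_\sigma\ge3Q$ for every customer class, $f_{u^*}\ge1$ for every pair, and $f_\circ\ge n_\circ/Q$. Admissible labelings exist with $n=O(QN^2)$.

A *flow* is a nonnegative array $Z_{\sigma\tau}$, indexed by customer classes $\sigma$ and facility classes $\tau\ne\sigma$. Let $Z^*$ be the flow whose nonzero entries are

$$Z^*_{\circ s}=\lambda,\qquad Z^*_{su}=\varphi\ \ (s\in u),\qquad Z^*_{uh}=Z^*_{uu^*}=\varphi.$$

At each regular class $v$, outflow minus inflow equals $b_v$.

The instance $I(\chi)$ has $r_{0v}=1/2$ for customers and costly facilities, $r_{0v}=0$ for other facilities, and $r_{vv'}=r_{0v}+r_{0v'}$. Assigning a customer of class $\sigma$ to a facility of class $\tau$ costs 0 if $\sigma=\tau$ or $Z^*_{\sigma\tau}>0$. Otherwise it costs 1.

Given a flow $Z$, set $Z_{\sigma\sigma}=n_\sigma-\sum_{\tau\ne\sigma}Z_{\sigma\tau}$. Define $p(\chi,Z)$ by

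$$z_{ij}=\frac{Z_{\sigma\tau}}{n_\sigma f_\tau}\qquad\text{for }\chi(i)=\sigma,\ \chi(j)=\tau,$$

with $x,y$ derived as for a full point. The vector $p(\chi,Z)$ is affine in $Z$.

**Theorem 2.** *For every admissible $\chi$, the point $p(\chi,Z^*)$ belongs to $\mathcal P$ and costs $H/Q$ in $I(\chi)$, while $OPT\ge(N-H)/2$. Hence*

$$\frac{OPT}{LB^*}\ge\frac Q2\cdot\frac{N-2Q}{N+2Q}.$$

*Proof.* See Section 9.3. □

A costly facility relieves at most two sources in an integer solution, but the fractional point uses its whole capacity. No single cut detects this, because each pair passes to the hub as much as it receives from either source. Letting $N$ grow, Theorems 1 and 2 give

$$\frac Q2\ \le\ \sup\frac{OPT}{LB^*}\ \le\ \frac{Q+1}{2}.$$

## 5 Strengthening the relaxation by extended formulations

An *extended formulation* of a polyhedron $K$ is a linear system, possibly with extra variables, that projects onto $K$. Its *size* is its number of inequalities.

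**Theorem 3.** *For every $Q\ge2$ and $0<\varepsilon<1$ there is $\gamma>0$ such that the following holds for all sufficiently large multiples $n$ of $Q$. Let $|V_F|=2n/Q$. Let $K$ be a polyhedron in the space of $(x,y,z)$ that contains all full solutions and has an extended formulation of size at most $2^{\gamma n}$. Then some instance $I(\chi)$ has $OPT>0$ and*

$$OPT\ \ge\ \left(\frac Q2-\varepsilon\right)\min\{r\cdot x+d\cdot z:\ (x,y,z)\in K\cap\mathcal P\}.$$

*Proof.* See Section 9.4. □

The constraints of $\mathcal P$ do not count toward the size. The polyhedron $K$ is chosen before the costs but is otherwise arbitrary. For example, it can combine compact flow formulations with any constant number of Sherali–Adams rounds applied to LSP.

Finding a cheap point in $K$ would not suffice, since $\mathcal P$ might cut it off. We show instead that $K$ contains a prescribed perturbation of the point of Theorem 2 for some labeling.

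## 6 Lower bounds on the enumeration tree

Consider an enumeration tree in which every branching has the form $w\le c$ or $w\ge c+1$. Here $c$ is an integer and $w$ is one of the variables $x,y,z,\xi$. The bound at a tree node is computed from all constraints defining $\mathcal P$, together with the branching constraints. The tree may depend on the costs.

**Theorem 4.** *For every $Q\ge2$ and $0<\varepsilon<1$ there are $\gamma>0$ and instances with $OPT>0$ and arbitrarily large $n$ on which every such tree with fewer than $2^{\gamma n^{1/3}}$ leaves has a leaf with bound at most $OPT/(Q/2-\varepsilon)$.*

*Proof.* See Section 9.5. □

## 7 A bounding procedure with logarithmic ratio

The following comparison combines tour partitioning with greedy submodular covering in the style of Wolsey (1982).

**Proposition 1.** *For fixed $Q$, a solution of cost $UB\le(4+\ln Q)\,OPT$ can be found in polynomial time. Thus $UB/(4+\ln Q)$ is a lower bound with ratio at most $4+\ln Q$.*

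*Proof.* See Section 9.6. □

## 8 Conclusions

For unit demands and metric routing costs, formulation TI with exactly separated CI and RCII-b has worst-case ratio at most $(Q+1)/2$. For fixed $Q$, all other linearizations, elementary routes and any cost-independent formulation of subexponential size can together lower this ratio by at most $1/2$.

The exact ratio within this interval remains open. Our examples use nonmetric assignment costs, so they do not apply to the Euclidean test classes of BNW. The results also leave open the strength of other exponentially large families of cuts, such as mixed integer rounding applied to arbitrary aggregations of constraints.

# e-companion

## 9 Proofs of statements

### 9.1 Proof of Theorem 1

We use the following theorem of Edmonds and Johnson (1970); see Schrijver (2003, Chapter 36). Let $M$ be an integer matrix in which the absolute values in each column sum to at most 2. Let $b$ be integral, and let $c$ have integer or infinite entries. For a set $U$ of rows, let $\Delta(U)$ be the set of columns whose sum over $U$ is odd. The integer hull of $\{w:Mw=b,\ 0\le w\le c\}$ is obtained by adding

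$$w(\Delta(U)\setminus F)+\sum_{e\in F}(c_e-w_e)\ge1\tag{6}$$

for all $U$ and $F\subseteq\Delta(U)$ such that $b(U)+c(F)$ is finite and odd.

**Two consequences of the hypotheses.** Apply (3) to $S=\{v:r_{0v}>t\}$ and integrate over $t\ge0$. The triangle inequality gives

$$\sum_{v\in V'}r_{0v}L_v\le\frac Q2\,r\cdot x.\tag{7}$$

Moreover, for every $S\subseteq V'$ and $T=S\cap V_C$,

$$\tfrac12x(\delta(S))+z(T,V_F\setminus S)\ge\lceil|T|/Q\rceil.\tag{8}$$

This follows from (3) if $Q$ divides $|T|$, from CI if $0<|T|<Q$, and from RCII-b otherwise.

**A matching system.** Consider nonnegative variables $z_{ij},\mu_e,L_j,g_j$, with $L_j\le Q$ and

$$
\begin{aligned}
z(i,V_F)+\mu(\delta(i))&=1,&&i\in V_C,\\
z(V_C,j)-L_j&=0,&&j\in V_F,\\
L_j-\mu(\delta(j))-2g_j&=-2,&&j\in V_F.
\end{aligned}
$$

The matrix has the required form. A fractional solution consists of the given $z,L$, together with $\mu=x/2$ and $g_j=(L_j-y_j+2)/2$. The use of $x/2$ to correct parities follows Wolsey (1980).

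We check (6). Let $T$, $A$ and $B$ index the rows of $U$ in the three groups, respectively. Then $F$ corresponds to a subset of $A\triangle B$ with $|T|+Q|F|$ odd. The left side of (6) is

$$z(T,V_F\setminus A)+z(V_C\setminus T,A)+\tfrac12x(\delta(T\cup B))+L((A\triangle B)\setminus F)+\sum_{j\in F}(Q-L_j).$$

Since $|T|\ne Q|F|$, there are three cases.

1. Some $j$ lies in $F\cap B$. By (3), the expression is at least $L_j/Q+Q-L_j\ge1$.
2. $F\subseteq A\setminus B$ and $|T|<Q|F|$. The second and last terms total at least $Q|F|-z(T,F)\ge1$.
3. $F\subseteq A\setminus B$ and $|T|>Q|F|$. Apply (8) to $S=T\cup B\cup F$. Its right side is at least $|F|+1$, and $x(\delta(S))\le x(\delta(T\cup B))+2|F|$. Hence
   $$\tfrac12x(\delta(T\cup B))+z(T,V_F\setminus(B\cup F))\ge1.$$
   The second term here is at most $z(T,V_F\setminus A)+L(A\setminus(B\cup F))$, which proves (6).

The fractional solution therefore lies in the integer hull. Write $L_i=\mu(\delta(i))$ for customers. By (7), some integer solution satisfies

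$$\sum_{v\in V'}r_{0v}\hat L_v+r\cdot\hat\mu+d\cdot\hat z\le\frac{Q+1}{2}\,r\cdot x+d\cdot z.\tag{9}$$

**Building the routes.** Use the assignments $\hat z$, and give node $v$ the budget $r_{0v}\hat L_v$. A node of load at least 2 gets its own route, at cost $2r_{0v}$. If its load is odd, at least $r_{0v}$ of its budget remains.

A node of $V'$ has odd degree in the multigraph $\hat\mu$ exactly when its load is odd. Pair the odd-degree nodes, possibly including the depot, by edge-disjoint paths in $\hat\mu$. For a pair $\{u,v\}$, the path and the remaining budgets provide at least $r_{0u}+r_{uv}+r_{0v}$. If both nodes have load 1, this pays for the route $(0,u,v,0)$. If only $u$ has load 1, it pays for $(0,u,0)$ by the triangle inequality.

Every node of positive load is now visited once, and the total cost is at most the left side of (9). □

### 9.2 Proof of Lemma 1

Fix $S\subseteq V'$, and put $B=S\cap V_F$ and $w_i=z(i,B)$. Write $y(B)=a+\eta$, with $a$ an integer and $0\le\eta<1$. Then $x(\delta(S))=2(a+\eta)$ and $w(V_C)=Q(a+\eta)$.

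We construct a random set $X\subseteq V_C$ with $\Pr[i\in X]=w_i$ whose size is always a multiple of $Q$. A vector in $[0,1]^n$ with integer sum is a convex combination of binary vectors with that sum. This settles the case $\eta=0$.

For $\eta>0$, let $T=\{i:w_i>\eta\}$, which is a union of parts. We claim that

$$\sum_i(w_i-\eta)_+=w(T)-\eta|T|\le(1-\eta)aQ.\tag{10}$$

If $|T|\le aQ$, use $w(T)\le|T|$. If $|T|\ge(a+1)Q$, use $w(T)\le Q(a+\eta)$. Otherwise $|T|=aQ+k$ with $0<k<Q$. Put $\omega=w(V_C\setminus T)$, so that $z(T,V_F\setminus B)=k-Q\eta+\omega$. By (4),

$$\frac{k-Q\eta+\omega}{k}+\frac{\omega}{Q-k}\ge1.$$

Thus $\omega\ge\eta(Q-k)$ and $w(T)\le aQ+\eta k$, which proves (10).

We also have $\sum_i\min\{w_i,1-\eta\}\ge(1-\eta)w(V_C)\ge(1-\eta)aQ$. Hence there is a vector $w'$ with sum $(1-\eta)aQ$ and

$$(w_i-\eta)_+\le w'_i\le\min\{w_i,1-\eta\}.$$

The vectors $w'/(1-\eta)$ and $(w-w')/\eta$ lie in $[0,1]^n$ and have sums $aQ$ and $(a+1)Q$. Mixing them with weights $1-\eta$ and $\eta$ gives $X$.

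Assign each $i\in X$ to $j\in B$ with probability $z_{ij}/w_i$. Assign each $i\notin X$ to $j\notin B$ with probability $z_{ij}/(1-w_i)$. Set $t=2|X|/Q$. Every outcome is one of the vectors defining the linearizations, and the expectation is $(x(\delta(S)),0,z)$. All linearizations therefore hold.

In particular, $S=\{j\}$ gives $z_{ij}\le y_j$. For $y_j>0$, the vector $(z_{ij}/y_j)_i$ lies in $[0,1]^n$ and has sum $Q$. Decomposing it into binary vectors gives routes through $j$ of total weight $y_j$, and hence the required solution of LSP. Edges not incident to the depot have value zero, so the multistar inequalities reduce to (3). The remaining constraints are immediate. □

### 9.3 Proof of Theorem 2

**The fractional point.** Every class has outflow at most $2Q$ under $Z^*$, so $Z^*_{\sigma\sigma}\ge Q$. A regular class $v$ has total load $n_v-b_v=Qf_v$. By admissibility, the other facilities have load at most $Q$. Thus $p(\chi,Z^*)$ is a full point, of cost $\binom N2\varphi/Q=H/Q$.

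We apply Lemma 1 to the partition into classes. Let $T$ consist of the customers of a set $C$ of classes, with complement $\bar C$. Condition (4) is unchanged by complementing $T$, so assume $\circ\notin C$. Then $k\equiv b(C)\pmod Q$. Facility class $\tau$ contributes

$$\min\{Z^*(C,\tau)/k,\ Z^*(\bar C,\tau)/(Q-k)\}$$

to (4), where diagonal entries are included. By (5), for any $l<Q$ sources, $\varphi$ times the number of pairs meeting them is

$$\varphi\left(l(N-1)-\binom l2\right)=l\left(1+\lambda-\frac{(l-1)\varphi}{2}\right)\ge l.\tag{11}$$

*Suppose $h\notin C$.* The number of sources in $C$ is congruent to $k$, so we can select $k$ of them. Each pair $u$ meeting a selected source $s$ accounts for flow $\varphi$ from $C$ to a regular class outside $C$. This is the entry $(s,u)$ if $u\notin C$, and $(u,h)$ otherwise. By (11), these flows total at least $k$. Since $Z^*_{\tau\tau}\ge Q$, each regular $\tau\notin C$ contributes at least $\min\{Z^*(C,\tau)/k,1\}$. So (4) holds.

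*Suppose $h\in C$.* Since $Q\mid N-H$, the number of sources outside $C$ is congruent to $Q-k$. Select $Q-k$ of them. Each pair $u$ meeting a selected source $s$ accounts for flow $\varphi$ entering $C$. This is the entry $(s,u)$ if $u\in C$, and $(u,h)$ otherwise. These flows total at least $Q-k$. Each $\tau\in C$ contributes at least $\min\{1,Z^*(\bar C,\tau)/(Q-k)\}$, so (4) holds again.

**The optimum.** In a feasible solution, let $J$ be the set of pairs $u$ for which a facility of class $u^*$ is visited. Let $e$ count the customers that are visited or assigned at cost 1. The solution costs at least $|J|+e$.

Let $C$ consist of the hub, the pairs outside $J$, and the sources that belong to no pair of $J$. A customer of a class in $C$ that is assigned at cost 0 must use a facility of a class in $C$. Each facility serves at most $Q$ customers, so

$$e\ge b(C)\ge N-2|J|-H.$$

Therefore $|J|+e\ge(N-H)/2$. □

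### 9.4 Proof of Theorem 3

Fix $N$ so that the lower estimate in Theorem 2 exceeds $Q/2-\varepsilon$. Constants below depend only on $Q$ and $\varepsilon$. The device of hiding one block among many exchangeable copies comes from Razborov (1992) and Rothvoss (2017).

**Step 1: Pieces.** A *full assignment* on a set of nodes assigns all its customers to its facilities, with every load equal to $0$ or $Q$. Under a labeling, its flow counts the assignments between distinct classes.

A *piece* is a labeled set of $gQ$ customers and $2g$ facilities, for some $g$, together with a full assignment. We require that all its regular facilities are used and that at least $g$ facilities have class $\circ$. Its surplus at a regular class is then outflow minus inflow. A disjoint union of pieces is a piece. We need two facts.

(a) Every integer flow whose total into each costly class is divisible by $Q$ is the flow of a piece. Add assignments within classes until the total into every class is divisible by $Q$. Then create the used facilities and equally many unused background facilities. In particular, entries $(v,\circ)$ and $(\circ,v)$ realize any integer surplus vector.

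(b) A piece of zero surplus can be *repacked*, that is, given a full assignment of zero flow. Each regular class fills its own facilities exactly. The number of background customers is a multiple of $Q$, and there are enough background facilities for them.

Choose $m\ge3$ such that, for $\kappa=\binom{m-1}{2}$, the array $\kappa Z^*/Q$ is integral. For example, take $m=2QN(N-1)+1$. Let $W$ be the disjoint union of

- copies $E_{ij}=E_{ji}$, for $1\le i<j\le m$, of a piece with surplus $b$;
- copies $G_i$, for $1\le i\le m$, of a piece with surplus $-(m-2)b$;
- one piece with flow $\kappa Z^*$.

Put $D_i=G_i\cup\bigcup_{j\ne i}E_{ij}$. It has surplus $b$. So does $W$, because $\binom m2-m(m-2)+\kappa=1$. Let $Z^E,Z^D,Z^W$ be the flows of $E_{ij},D_i,W$. Counting pieces gives

$$Z^W+\binom m2Z^E-mZ^D=\kappa Z^*,\qquad 1+\binom m2-m=\kappa.\tag{12}$$

**Step 2: Switches.** Let $U$ be a new, repacked copy of $W\setminus D_1$, and put $\Omega=W\cup U$. Define labelings of $\Omega$ as follows.

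- $\chi_0$ keeps the labels of $W$ and gives all of $U$ class $\circ$.
- $\chi_i$ keeps the labels of $D_i\cup U$ and gives all of $W\setminus D_i$ class $\circ$.

These labelings have the same class sizes. Next define full assignments, each using the repacking on $U$.

- $a_0$ uses the original assignments on $W$.
- $a_i$ is $a_0$ with $W\setminus D_i$ repacked.
- $a_{ij}$, for $i\ne j$, is $a_0$ with $D_j\setminus E_{ij}$ repacked.

The configurations $(a_0,\chi_0)$, $(a_{ij},\chi_j)$ and $(a_i,\chi_i)$ have flows $Z^W$, $Z^E$ and $Z^D$, respectively.

The *neighbors* of $(a_i,\chi_i)$ are $(a_0,\chi_i)$, $(a_i,\chi_0)$, and $(a_{ij},\chi_i)$ for $j\ne i$. Each agrees with $(a_i,\chi_i)$ on $D_i$. Restrict $(a_i,\chi_i)$ and one neighbor to $\Omega\setminus D_i$. We call the two restrictions the two *states* of a *switch*.

There are $m(m+1)$ switches. Both states of a switch have zero flow, zero surplus and the same class sizes. They differ only in the assignment or only in the labeling.

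**Step 3: A random configuration.** Take $\Omega$ and $t$ disjoint copies of every switch. Complete the node set with fillers. A filler consists of $Q$ customers of one class, a facility of that class serving them, and an unused background facility. Use three fillers for each customer class, and further background fillers to reach $n$ customers. For large $n$ we can take $t\ge c_0n$, with $c_0>0$ constant.

There are $2n/Q$ facilities, and at least half have class $\circ$. The class sizes do not depend on the states, and they are admissible. Let $\mathcal X$ be the set of labelings of $V'$ with these sizes.

Given one of the above configurations $(a,\chi)$ on $\Omega$, choose the states of all copies independently and uniformly. Map customers to $V_C$ and facilities to $V_F$ by a uniformly random bijection $\pi$. This produces a full solution $\mathbf a$ and a labeling $\boldsymbol\chi$ that is uniform on $\mathcal X$.

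Given $\boldsymbol\chi$, the law of $\mathbf a$ is invariant under permutations within classes. Its flow is always the flow $Z$ of $(a,\chi)$. Therefore

$$\mathbb E[\mathbf a\mid\boldsymbol\chi]=p(\boldsymbol\chi,Z).\tag{13}$$

In particular, $p(\chi,Z^D)$ is a convex combination of full solutions for every $\chi\in\mathcal X$.

**Step 4: The target point.** Let $\bar a$ be the full point with all $z_{ij}=1/|V_F|$. It is the average of any full solution over the $n|V_F|\le n^2$ pairs of cyclic shifts of customers and facilities. For $\chi\in\mathcal X$ and $0<\eta<1$, put

$$\tilde p_\chi=(1-\eta)\,p(\chi,Z^*)+\eta\left(1-\frac1n\right)p(\chi,Z^D)+\frac\eta n\,\bar a.$$

By Theorem 2 and convexity, $\tilde p_\chi\in\mathcal P$. In $I(\chi)$, a full solution costs at most twice its number of assignments between distinct classes. Hence $\tilde p_\chi$ costs at most $H/Q+\eta(2\|Z^D\|_1+2)$, where $\|Z^D\|_1$ is the sum of the off-diagonal entries, a constant.

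Fix a constant $\eta$ so small that $Q/2-\varepsilon$ times this cost is at most $(N-H)/2$. It remains to show that $\tilde p_\chi\in K$ for some $\chi$.

Suppose not. For each $\chi\in\mathcal X$, choose an affine function $c_\chi$ that is nonnegative on $K$ and negative at $\tilde p_\chi$. Since $p(\chi,Z^D)$ and $\bar a$ lie in $K$, we can normalize $c_\chi(p(\chi,Z^*))=-1$. Then $c_\chi(\bar a)\le n/\eta$, and

$$c_\chi(p(\chi,Z^D))\le2/\eta,\qquad 0\le c_\chi(a)\le n^3/\eta\quad\text{for every full solution }a.\tag{14}$$

The last bound follows by averaging over cyclic shifts.

Fix a lift of each full solution to the extended formulation. By Farkas' lemma, $c_\chi$ is a nonnegative combination of the slacks of that formulation and the constant 1. Thus

$$c_\chi(a)=\sum_{\rho=1}^R\alpha_\rho(a)\beta_\rho(\chi),\qquad \alpha_\rho,\beta_\rho\ge0,\quad R\le2^{\gamma n}+1.$$

**Step 5: Some switch has a large effect.** For a configuration on $\Omega$, define

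$$w(a,\chi)=\mathbb E[\alpha_\rho(\mathbf a)\beta_\rho(\boldsymbol\chi)\mid\pi],$$

suppressing the dependence on $\pi$ and $\rho$. Given $\pi$, the objects $\mathbf a$ and $\boldsymbol\chi$ depend on disjoint sets of independent states. So $w(a,\chi)$ is a nonnegative function of $a$ times a nonnegative function of $\chi$.

Write $\langle\cdot\rangle$ for summation over $\rho$ followed by expectation over $\pi$, and put $w_i=w(a_i,\chi_i)$. By (12), (13) and the normalization,

$$\Big\langle w(a_0,\chi_0)+\frac12\sum_{i\ne j}w(a_{ij},\chi_j)-\sum_iw_i\Big\rangle=-\kappa.\tag{15}$$

The *effect* of a switch is the absolute difference between $w_i$ and the value of $w$ at the corresponding neighbor. Let $e_{ij}$ be the effect for $(a_{ij},\chi_i)$. Let $e_i$ be the sum of the effects for $(a_0,\chi_i)$ and $(a_i,\chi_0)$.

The product form gives $w(a_0,\chi_0)\,w_i=w(a_0,\chi_i)\,w(a_i,\chi_0)$. Since $uv\ge1-|1-u|-|1-v|$ for $u,v\ge0$, we obtain

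$$w(a_0,\chi_0)\ge w_i-e_i,$$

which is also true when $w_i=0$. The product form further gives

$$w(a_{ij},\chi_j)\,w(a_{ji},\chi_i)=w(a_{ij},\chi_i)\,w(a_{ji},\chi_j).$$

By the arithmetic–geometric mean inequality,

$$\tfrac12\big(w(a_{ij},\chi_j)+w(a_{ji},\chi_i)\big)\ge\min\{w_i,w_j\}-e_{ij}-e_{ji}.$$

Finally, $\max_iw_i+\sum_{i<j}\min\{w_i,w_j\}\ge\sum_iw_i$. Substituting in (15) yields

$$\sum_{\text{switches}}\langle\text{effect}\rangle\ge\kappa\ge1.\tag{16}$$

**Step 6: Every switch has a small effect.** Fix a switch on $\Omega\setminus D_i$. Regard this occurrence as copy 0, alongside copies $1,\dots,t$, and keep $D_i$ in its common state. Encode the states of these copies by a uniform vector $\omega\in\{-1,1\}^{t+1}$.

Let $\psi_\rho(\pi,\omega)$ be the mean of $\alpha_\rho(\mathbf a)\beta_\rho(\boldsymbol\chi)$ over the copies of all other switches. The effect is $2|\mathbb E_\omega\,\omega_0\psi_\rho|$. Exchanging copies 0 and $k$ preserves the uniform law of $\pi$. Hence $\langle|\mathbb E_\omega\,\omega_k\psi_\rho|\rangle$ does not depend on $k$.

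Every outcome has flow $Z^D$. By (13) and (14), $\Psi=\sum_\rho\psi_\rho$ has mean at most $2/\eta$ and never exceeds $n^3/\eta$.

For fixed $\pi$, choose $s_\rho\in\{-1,1\}^{t+1}$ so that its $k$th entry is the sign of $\mathbb E_\omega\,\omega_k\psi_\rho$. Then

$$\frac1{t+1}\sum_{k,\rho}|\mathbb E_\omega\,\omega_k\psi_\rho|=\mathbb E_\omega\sum_\rho\psi_\rho\,\frac{s_\rho\cdot\omega}{t+1}.$$

Let $\theta>0$. By Hoeffding's inequality, the probability that some $s_\rho\cdot\omega$ exceeds $\theta(t+1)$ is at most $Re^{-\theta^2t/2}$. Outside this event the sum over $\rho$ is at most $\theta\Psi$, and it is always at most $\Psi$. Consequently

$$\langle\text{effect}\rangle\le\frac{4\theta}{\eta}+\frac{2n^3}{\eta}\,Re^{-\theta^2t/2}.$$

Take $\theta=\eta/(8m(m+1))$ and $\gamma=c_0\theta^2/4$. The sum over all switches is then at most $1/2+o(1)$. This contradicts (16) for large $n$. □

### 9.5 Proof of Theorem 4

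Use $I(\chi)$ with $2N$ facilities in each regular or costly class. Give the background class $2QN$ customers and $4N$ facilities. The surpluses determine the other class sizes. Each customer class has at least $(2Q-1)N$ members, and $n=\Theta(QN^3)$. Put $t=\lfloor\nu N\rfloor$, where $0<\nu\le1/(3Q^2)$ will be chosen below.

Call a tree node *live* if some full solution satisfies its branching constraints. The root is live, and every live internal node has a live child. Call a node a *fork* if both children are live. A tree with fewer than $2^t$ leaves has a live leaf with fewer than $t$ forks above it. Fix such a leaf and a full solution $a$ satisfying its constraints.

A variable used at a fork is not constant on full solutions. It is therefore $x_{0j}$, $y_j$, $z_{ij}$, or the variable of a route serving $Q$ customers at one facility $j$. Let $J$ collect these facilities over the forks above the leaf, so $|J|<t$.

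Start a set $Y$ with $J$ and the customers assigned to $J$ by $a$, and keep these assignments. The absolute surpluses of $Y$ sum to at most $2Qt$. Cancel them one unit at a time, using nodes not yet in $Y$.

- To raise the surplus of $v$, add a background facility serving one customer of class $v$ and $Q-1$ background customers.
- To lower it, add a facility of class $v$ serving $Q-1$ customers of class $v$ and one background customer.

In total, $Y$ needs at most $3Qt\le N$ facilities and $3Q^2t\le N$ customers, so enough nodes are available. We obtain a full assignment $a'$ on a set $Y$ of zero surplus. The labeling restricted to $V'\setminus Y$ is still admissible.

Let $p'$ equal $a'$ on $Y$ and the point of Theorem 2 on $V'\setminus Y$. Apply Lemma 1, taking as parts the classes outside $Y$ and the customer sets of the used facilities in $Y$. The latter have size $Q$, so (4) follows from Section 9.3. Thus $p'\in\mathcal P$, and its cost is at most $H/Q+6Q^2t$.

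Every full solution extending $a'$ satisfies the fork constraints on the path to the leaf. By induction along the path, it satisfies the other constraints too, since their alternatives contain no full solution. We show that $p'$, with the route variables from Lemma 1, also satisfies them.

If a variable involves a node of $Y$, or vanishes on all full solutions, then it has the same value at $p'$ as at these extensions. Any other variable is $x_{0j}$, $y_j$, $z_{ij}$ or a full single-facility route variable, with all its nodes of $V'$ outside $Y$. The extensions attain both ends of its range, because spare facilities remain. A constraint on that variable along the path thus holds throughout its range.

The bound at the leaf is therefore at most $H/Q+6Q^2\nu N$, while $OPT\ge(N-H)/2$. As $N\to\infty$, the quotient of the second quantity by the first tends to $Q/(2+24Q^3\nu)$. This exceeds $Q/2-\varepsilon$ for small $\nu$. Since $t=\Omega(n^{1/3})$, the theorem follows. □

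### 9.6 Proof of Proposition 1

For $X\subseteq V'$, let $s_v(X)=0$ if $v\in X$ and $s_v(X)=2r_{0v}$ otherwise. Put $d_{ii}=0$ and $c_{iv}=d_{iv}+4r_{0v}/Q$ for $v\in F_i\cup\{i\}$. Let $g(X)$ be the minimum cost of assigning every customer $i$ to such a node $v$, at cost $c_{iv}+s_v(X)$, with at most $Q$ customers per node. This is a transportation problem, and $g$ is nonincreasing. By duality,

$$g(X)=\max_{\pi\in\mathbb R^{V'}}\Big\{\sum_i\min_{v\in F_i\cup\{i\}}(c_{iv}+\pi_v)-Q\sum_v(\pi_v-s_v(X))_+\Big\}.$$

The expression in braces is supermodular in $(\pi,s)$. Taking the componentwise maximum and minimum of two maximizers shows that $g$ is supermodular.

Tour partitioning (Altinkemer and Gavish 1987) turns a tour of length $C$ through the depot and nodes with unsplittable loads $L_v\le Q$ into feasible routes of total length at most $C+\frac4Q\sum_vr_{0v}L_v$. Suppose that cycles through the depot, of total length $C$, cover $X$. Shortcut them to one tour and partition it. Give each loaded node outside $X$ its own route. The resulting solution costs at most $C+g(X)$.

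By shortcutting, some optimal solution visits only loaded nodes, and hence at most $Q$ per route. Let $X^*$ be its set of visited nodes. Inequality (7) gives $g(X^*)\le2\,OPT$ and $g(\emptyset)\le(Q+2)OPT$. We may assume $OPT>0$.

There are polynomially many cycles through the depot and at most $Q$ other nodes. Try each of their lengths as the length $M$ of the longest optimal route. Start with $X$ equal to the set of nodes on zero-length cycles. Repeatedly add the cycle of length at most $M$ with the largest decrease of $g$ per unit length, until no cycle decreases $g$. Return the best solution obtained at any iterate.

For the correct $M$, put $\Delta=g(X)-2\,OPT$. By supermodularity, the decreases offered by the optimal routes sum to at least $g(X)-g(X\cup X^*)\ge\Delta$. While $\Delta>0$, the selected cycle therefore decreases $g$ by at least $\Delta/OPT$ per unit length. After total length $C$ we have

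$$\Delta\le Q\cdot OPT\cdot e^{-C/OPT}.$$

At the first iterate with $\Delta\le OPT$, we thus have $C\le OPT\ln Q+M$ and $g(X)\le3\,OPT$. Since $M\le OPT$, the corresponding solution costs at most $(4+\ln Q)\,OPT$. □
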